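# Online Exp-concave Optimization at the Gaussian Width, with Applications to Changing Environments and Variance Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

For exp-concave losses, gradient descent has regret $O(\sqrt T)$ and the Online Newton Step has regret $O(n\log T)$. Once the dimension $n$ exceeds $\sqrt T$, neither bound gains anything from curvature. We show that the Gaussian width $w$ of the decision set can take the place of the dimension.

The first part gives a polynomial-time algorithm with static regret $O((w^2T)^{1/3})$ on every compact convex set. For every such set, $w^{2/3}$ is the best coefficient of $T^{1/3}$ up to logarithmic factors. We also construct sets whose minimax regret is polynomially smaller than this bound, yet on which no oracle-efficient algorithm improves on it by more than a logarithmic factor.

The second part treats comparators with path length $V$. The optimal dynamic regret in terms of the width is $w^{2/3}T^{1/3}+w^{2/7}T^{3/7}V^{4/7}$ up to logarithmic factors, whenever $T\ge w^4\max\{1,V\}$. It is attained in polynomial time without knowledge of $V$.

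The third part determines the minimax regret of online variance minimization over the simplex up to universal constants, for all $n\ge3$ and all $T$. Its worst case over $n$ is $\Theta(T^{1/4})$. On every interval with best loss $L$ we obtain regret $O(L^{1/3}+\log T)$, in place of the earlier square root of $L$.

## 1 Introduction

### 1.1 Why Gaussian Width?

Least squares, logistic regression and portfolio selection all have exp-concave losses on bounded domains. Second-order methods exploit this by learning the curvature along each of the $n$ directions, and they pay for every direction.

Many decision sets are much smaller than their dimension suggests. The usual measure of this is the Gaussian width
$$w(\mathcal S)=\mathbb E\max_{u\in\mathcal S}\langle Z,u\rangle,\qquad Z\sim\mathcal N(0,I).$$
The unit ball has width about $\sqrt n$. The simplex has width at most $\sqrt{2\log n}$, and a polytope with $m$ vertices in the unit ball has width at most $\sqrt{2\log m}$. We ask whether an efficient learner can use curvature while paying only for the width.

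### 1.2 Motivation

The question comes from reading two parts of Yuan's thesis [1] together. Chapter 3 bounds the dynamic regret for exp-concave losses by $\max\{O(\log T),O(\sqrt{TV})\}$, with constants that grow with $n$, and leaves the lower bound open for intermediate $V$. Section 4.4 studies variance minimization over the simplex, for covariance matrices $0\preceq C_t\preceq I$. It obtains adaptive regret $O(\sqrt{L\log(nT)}+\log(nT))$ by a first-order method.

The variance losses are exp-concave too. So one chapter uses curvature and pays for the dimension, while the other avoids the dimension and gives up the curvature. Our results show that this choice is unnecessary.

1. On every convex set, static regret $O((w^2T)^{1/3})$ is attainable in polynomial time (Theorem 3.1, Corollary 3.2 and Proposition 3.3).
2. The width is the right parameter for every set (Theorem 3.7). Smaller information-theoretic rates can be out of reach of efficient algorithms (Theorem 3.10).
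3. The optimal dynamic regret in terms of the width is $\tilde\Theta(w^{2/3}T^{1/3}+w^{2/7}T^{3/7}V^{4/7})$ (Theorems 4.2 and 4.3).
4. For variance minimization we find the minimax regret up to constants, and an adaptive bound with the optimal exponent $1/3$ (Theorem 5.1).

### 1.3 Organization

Section 2 reviews related work. Sections 3, 4 and 5 treat static regret, dynamic regret and variance minimization. Section 6 concludes. Two longer proofs are in the Appendix.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb B$ for the unit ball, $\Pi_{\mathcal S}$ for Euclidean projection and $\mathrm{KL}$ for relative entropy. For a positive integrable function $p$, $\mathbb E_p$ is expectation under $p/\int p$. The letters $c$ and $C$ denote positive universal constants.

## 2 Related Work

### 2.1 Online Newton Step and Exponential Weights

The bounds $O(\sqrt T)$ and $O(n\log T)$ are from [2] and [3]. Van der Hoeven, van Erven and Kotłowski [4] derive the Online Newton Step as exponential weights with a Gaussian prior, a quadratic surrogate loss and a projection of the posterior. We use their template with a different prior. Sampling was used to implement continuous exponential weights in [5].

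On the simplex we compare with a translated copy of the prior, an idea of Dalalyan and Tsybakov [6]. Gerchinovitz [7] used it for online regression. A cube-root bound for improper least squares against an $\ell_1$ ball can be read off from his argument.

### 2.2 Complexity of the Decision Set

Rakhlin and Sridharan [8] describe the minimax rates of online regression through sequential entropy. Gaillard and Gerchinovitz [9] aggregate local gradient methods over a net.

If running time is ignored, the latter idea gives our static rate quickly. By Sudakov's inequality, $\mathcal S$ has an $\varepsilon$-net of size $\exp(Cw^2/\varepsilon^2)$. Running gradient descent near each net point and aggregating gives regret $O(w^2/\varepsilon^2+\varepsilon\sqrt T)$. This uses exponentially many experts, and Theorem 3.10 shows that such bounds cannot in general be attained efficiently. We know of no earlier polynomial-time bound of order $(w^2T)^{1/3}$ for general convex sets.

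The normalizing constant of our prior is the Wills functional, which McMullen [10] and Vitale [11] bounded through the width. Mourtada [12] showed that its logarithm is the minimax regret for coding a Gaussian vector with constrained mean. Our prior is the optimal coding density of that problem.

### 2.3 Dynamic and Adaptive OCO

Baby and Wang [13] obtained dynamic regret of order $T^{1/3}V^{2/3}$ for exp-concave losses, with polynomial dependence on $n$. Li et al. [14] determined the worst case over all domains for $T\gtrsim n^2$. Up to logarithms it is
$$n+\min\{n^{1/3}T^{1/3}V^{2/3},\ \sqrt{TV},\ T\}.$$
On the simplex with $n=\sqrt T$ and $V=1$, this is $\sqrt T$, while our bound is $O(T^{3/7}\log T)$.

Writing a comparator path as one static vector in a multiscale dictionary follows [15]. Restarting experts to obtain adaptive regret follows [16]. Online variance minimization is due to Warmuth and Kuzmin [17]. Their simplex bound needs only bounded entries, whereas we use the spectral assumption of [1].

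## 3 Static Regret and the Gaussian Width

### 3.1 Problem Formulation

Let $\mathcal S\subset\mathbb R^n$ be compact and convex, with positive diameter at most $D$. In round $t$ the learner plays $\theta_t\in\mathcal S$ and observes $\nabla_t=\nabla f_t(\theta_t)$. Each $f_t$ is differentiable and $\alpha$-exp-concave, has $\|\nabla f_t\|\le G$, and may be chosen adaptively. With $\rho=\frac12\min\{\frac1{4GD},\alpha\}$, Lemma 3 of [3] states that
$$f_t(z)-f_t(\theta_t)\ \ge\ \langle\nabla_t,z-\theta_t\rangle+\tfrac\rho2\langle\nabla_t,z-\theta_t\rangle^2\qquad(z\in\mathcal S).\tag{1}$$

The dynamic regret against $z_1,\dots,z_T\in\mathcal S$ is $\mathcal R_d=\sum_t(f_t(\theta_t)-f_t(z_t))$, and $V$ bounds the path length $\sum_{t\ge2}\|z_t-z_{t-1}\|$. The static regret $\mathcal R_s$ is the regret against the best constant sequence.

The *normalized setting* has $\mathcal S\subseteq\mathbb B$, $D=2$, $G=1$ and $\alpha=1/3$. In it, $\mathfrak R_T(\mathcal S)$ denotes the minimax expected static regret with unlimited computation. Our lower bounds use oblivious losses and allow the learner to see all of $f_t$.

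An algorithm is *efficient* if its guarantee holds with probability $1-\gamma$ using $\mathrm{poly}(n,T,1/\gamma)$ arithmetic operations, projections onto $\mathcal S$ and linear optimizations over $\mathcal S$.

### 3.2 Algorithm

To cover dynamic regret as well, we work with a parameter $y\in\mathbb R^N$ and known linear maps $A_t:\mathbb R^N\to\mathbb R^n$ with $\|A_t\|\le a$. We assume that some $u$ has $A_tu\in\mathcal S$ for all $t$. For static regret, $N=n$ and $A_t=I$. Given a scale $\sigma>0$, set
$$\beta=\frac\rho{24},\qquad\delta=\frac1{150\beta GT},\qquad\kappa=\min\Big\{\frac1{500},\frac\delta{12D},\frac{\delta^2}{48a^2\sigma^2}\Big\},\qquad\varphi(x)=x+12x^2 .$$

**Algorithm 1.** Start from a positive log-concave probability density $p=p_0$. In round $t$:

1. Find $m$ with $\|m-A_t\mathbb E_p[y]\|\le\delta/10$. Let $\theta=\Pi_{\mathcal S}(m)$.
2. (Correction.) If $\|m-\theta\|>\delta$, set
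$$\zeta(y)=\kappa\,\frac{\langle m-\theta,A_ty-\theta\rangle}{\|m-\theta\|^2},\qquad p\leftarrow p\,e^{\kappa/4-\varphi(\zeta)},$$
and return to step 1.
3. Play $\theta_t=\theta$. Set $\zeta_t(y)=\beta\langle\nabla_t,A_ty-\theta_t\rangle$ and $p\leftarrow p\,e^{-\varphi(\zeta_t)}$.

Our main prior is flat on a compact convex set $\mathcal K\subset\mathbb R^N$ and has Gaussian decay away from it:
$$p_0(y)=\frac{\exp(-\operatorname{dist}(y,\mathcal K)^2/2\sigma^2)}{(2\pi\sigma^2)^{N/2}\,W}.\tag{2}$$
Here $W$ is the normalizing constant. Let $H=\sum_tA_t^\top\nabla_t\nabla_t^\top A_t$.

**Theorem 3.1.** *Run Algorithm 1 with the prior (2). For every $u\in\mathbb R^N$ such that $A_tu\in\mathcal S$ for all $t$,*
$$\beta\sum_{t=1}^T\big(f_t(\theta_t)-f_t(A_tu)\big)\le1+\frac{w(\mathcal K)}\sigma+\frac{\operatorname{dist}(u,\mathcal K)^2}{2\sigma^2}+\frac12\log\det(I+24\beta^2\sigma^2H).$$
*The last term is at most $12\beta^2\sigma^2a^2G^2T$.*

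We record the consequences first. When $\mathcal K$ is a point, this has the form of the Online Newton bound. When $\mathcal K=\mathcal S$, the term of order $1/\sigma^2$ disappears and one of order $1/\sigma$ replaces it.

**Corollary 3.2.** *Let $w=w(\mathcal S)$, and take $\mathcal K=\mathcal S$, $A_t=I$ and $\sigma^3=w/(24\beta^2G^2T)$. Then*
$$\mathcal R_s\le13\Big(\frac{G^2w^2T}\rho\Big)^{1/3}+\frac{24}\rho .$$

*Proof.* For this $\sigma$, $\ w/\sigma+12\beta^2\sigma^2G^2T=\frac32(24\beta^2G^2w^2T)^{1/3}$. Divide by $\beta$ and use $\frac32\cdot24^{2/3}<13$. ∎

For example, a polytope with $m$ vertices in $\mathbb B$ admits regret $O((T\log m)^{1/3})$ in any dimension.

**Proposition 3.3.** *The instances of Algorithm 1 used in Corollary 3.2 (in the normalized setting) and in Sections 4 and 5 have efficient implementations.*

The reason is that $p$ stays log-concave. The proof is in the Appendix.

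The proof of Theorem 3.1 needs three lemmas. The usual pointwise bound on $e^{-\varphi}$ is unavailable, because the prior has unbounded support. The first lemma uses log-concavity instead.

**Lemma 3.4.** *If a real random variable $X$ has mean $\mu$, and is constant or has a log-concave density, then $\mathbb Ee^{-\varphi(X)}\le e^{-\mu+132\mu^2}$.*

*Proof.* Put $Y=X-\mu$. Then
$$\varphi(X)=Y+11Y^2+\mu-132\mu^2+(Y+12\mu)^2,$$
so it suffices to show $\mathbb Ee^{-Y-11Y^2}\le1$. This is clear if $Y=0$.

Otherwise let $Y$ have density $g$ and variance $s^2$. Let $h$ be the density proportional to $g(x)e^{-x-11x^2}$, with mean $\nu$ and second moment $r^2$. Then
$$\log\mathbb Ee^{-Y-11Y^2}=-\nu-11r^2-\mathrm{KL}(h\|g).$$
Since $11r^2+\nu^2/(44r^2)\ge|\nu|$, it is enough to prove $\mathrm{KL}(h\|g)\ge\nu^2/(44r^2)$.

If $s\le4.5r$, the Cauchy–Schwarz inequality gives
$$\nu^2=\Big(\int x(h-g)\Big)^2\le2(r^2+s^2)\int(\sqrt h-\sqrt g)^2\le42.5\,r^2\,\mathrm{KL}(h\|g).$$

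If $s>4.5r$, we use that a log-concave density with variance $s^2$ is at most $1/s$ [18, Lemma 5.5]. The entropy of $h$ is at most $\frac12\log(2\pi er^2)$. Hence
$$\mathrm{KL}(h\|g)\ge\log\frac{4.5}{\sqrt{2\pi e}}>\frac1{44}\ge\frac{\nu^2}{44r^2}.\qquad∎$$

**Lemma 3.5.** *Let $q$ be a density with mean $u$ and covariance $\Sigma\preceq\sigma^2I$, where $A_tu\in\mathcal S$ for all $t$. Suppose Algorithm 1 has completed $s\le T$ rounds and $M$ corrections. Then, with $H$ summed over these rounds,*
$$\beta\sum_{t=1}^s\big(f_t(\theta_t)-f_t(A_tu)\big)+\frac{M\kappa}4\le1+\mathrm{KL}(q\|p_0)+12\beta^2\operatorname{Tr}(\Sigma H).\tag{3}$$
*In particular, the number of corrections is finite if one such $q$ has finite relative entropy.*

*Proof.* We bound $\log\int p$ from above and below.

*Upper bound.* Every factor applied to $p$ is bounded and log-concave. So $p$ stays integrable and log-concave, and by Prékopa's theorem Lemma 3.4 applies to every affine function of $y$.

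In a correction, $\mu=\mathbb E_p\zeta$ lies in $[0.9\kappa,1.1\kappa]$. Thus $-\mu+132\mu^2\le-\kappa/2$, and $\log\int p$ falls by at least $\kappa/4$. In step 3, $|\mathbb E_p\zeta_t|\le1.1\beta G\delta\le1/(132T)$, and $\log\int p$ rises by at most $1/T$. Therefore
$$\log\int p\le1-M\kappa/4.$$

*Lower bound.* Jensen's inequality gives
$$\log\int p\ge\mathbb E_q\log(p/p_0)-\mathrm{KL}(q\|p_0).$$
In a correction, write $\mathbb E_q\zeta=-b$. Since $\theta=\Pi_{\mathcal S}(m)$ and $A_tu\in\mathcal S$, we have $0\le b\le\kappa D/\delta\le1/12$. Hence
$$\mathbb E_q\varphi(\zeta)\le-b+12b^2+12\kappa^2a^2\sigma^2/\delta^2\le\kappa/4 .$$
So corrections do not decrease $\mathbb E_q\log(p/p_0)$. In step 3, (1) and $12\beta=\rho/2$ give
$$\mathbb E_q\varphi(\zeta_t)\le\beta\big(f_t(A_tu)-f_t(\theta_t)\big)+12\beta^2\nabla_t^\top A_t\Sigma A_t^\top\nabla_t .$$
Summing and comparing the two bounds proves (3). Finiteness of $M$ follows from $f_t(\theta_t)-f_t(A_tu)\ge-GD$. ∎

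**Lemma 3.6** ([10, 11]). *In (2), $\log W\le w(\mathcal K)/\sigma$.*

*Proof.* For $\lambda\ge0$ let
$$F(\lambda)=(2\pi)^{-N/2}\int e^{-\operatorname{dist}(y,\lambda\mathcal K)^2/2}dy=\mathbb E\exp\max_{v\in\mathcal K}\Big(\lambda\langle Z,v\rangle-\frac{\lambda^2\|v\|^2}2\Big).$$
Then $W=F(1/\sigma)$ and $F(0)=1$. The distance is jointly convex in $(y,\lambda)$, so $\log F$ is concave by Prékopa's theorem. As $\lambda\to0$, the second expression is at most $1+\lambda w(\mathcal K)+O(\lambda^2)$. Concavity now gives $\log F(\lambda)\le\lambda w(\mathcal K)$ for all $\lambda$. ∎

**Proof of Theorem 3.1.** Let $v=\Pi_{\mathcal K}(u)$. Since $\operatorname{dist}(y,\mathcal K)\le\|y-v\|$, the function $Wp_0$ dominates the density of $\mathcal N(v,\sigma^2I)$. For $q=\mathcal N(u,\Sigma)$ it follows that
$$\mathrm{KL}(q\|p_0)\le\log W+\frac{\|u-v\|^2}{2\sigma^2}+\frac12\Big(\frac{\operatorname{Tr}\Sigma}{\sigma^2}-N-\log\det\frac\Sigma{\sigma^2}\Big).$$
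On every run, (3) holds for all admissible $q$ at once. So we may take $\Sigma=\sigma^2(I+24\beta^2\sigma^2H)^{-1}$, for which
$$\frac{\operatorname{Tr}\Sigma}{2\sigma^2}+12\beta^2\operatorname{Tr}(\Sigma H)=\frac N2 .$$
Substituting into (3) and applying Lemma 3.6 gives the bound. The last claim follows from $\log\det(I+X)\le\operatorname{Tr}X$. ∎

On the simplex we will also use the *Laplace prior* $p_0(y)\propto e^{-\|y\|_1/b}$, with $\sigma^2=2b^2$. Let $q$ be the product Laplace density with centre $u$ and scale $\lambda b$, where $0<\lambda\le1$. Its covariance is $2\lambda^2b^2I$, and direct integration gives
$$\mathrm{KL}(q\|p_0)=\sum_i\Big(\log\frac1\lambda+\frac{|u_i|}b+\lambda e^{-|u_i|/(\lambda b)}-1\Big).\tag{4}$$

### 3.3 A Lower Bound for Every Set

The next theorem shows that the width is the right parameter set by set.

**Theorem 3.7.** *For every compact convex $\mathcal S\subseteq\mathbb B\subset\mathbb R^n$ of diameter at least $1$,*
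$$c\Big(\frac{w(\mathcal S)}{\log^2(1+n)}\Big)^{2/3}\le\sup_{T\ge1}\frac{\mathfrak R_T(\mathcal S)}{T^{1/3}}\le C\,w(\mathcal S)^{2/3}.$$

This theorem and the lower bounds of Sections 4 and 5 rest on one estimate. Its proof is the standard comparison of cumulative risk with mutual information [19].

**Lemma 3.8.** *Let $\mu$ be uniform on a convex body $P\subseteq[-\frac12,\frac12]^k$. In each round, independently with probability $\eta$, an observer receives a uniform index $j$ and a fresh sign $\xi\in\{\pm1\}$ with mean $\mu_j$. If $\hat\mu_t$ depends only on the rounds before $t$, then*
$$\frac\eta k\sum_{t=1}^T\mathbb E\|\hat\mu_t-\mu\|^2\ge\frac{3k}8\log\Big(1+\frac{\eta T\operatorname{vol}(P)^{2/k}}{7k}\Big).$$

*Proof.* We may take $\hat\mu_t$ to be the posterior mean. Let $e_t=\mathbb E\|\hat\mu_t-\mu\|^2/k$ and $B_t=\eta\sum_{s\le t}e_s$.

Signs with means $x,x'\in[-\frac12,\frac12]$ have relative entropy at most $(x-x')^2/(1-x'^2)\le\frac43(x-x')^2$. By the chain rule, the first $t-1$ rounds carry information at most $\frac43B_{t-1}$ about $\mu$. The conditional entropy of $\mu$ given these rounds is at most $\frac k2\log(2\pi e\,e_t)$. Hence
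$$e_t\ge\frac{\operatorname{vol}(P)^{2/k}}{2\pi e}\,e^{-8B_{t-1}/(3k)}.$$
With $E_t=e^{8B_t/(3k)}$ we obtain
$$E_t-E_{t-1}\ge E_{t-1}\frac{8\eta e_t}{3k}\ge\frac{\eta\operatorname{vol}(P)^{2/k}}{7k}.$$
Sum over $t$ and take logarithms. ∎

**Lemma 3.9.** *Let $\mathcal S'\subseteq\mathbb B$ be compact and convex, and let its projection onto some $k$-dimensional subspace have volume $\upsilon>0$. There are a random $u\in\mathcal S'$ and random normalized losses on $\mathbb B$ such that every learner has expected regret against $u$ at least*
$$\frac k4\log\Big(1+\frac{T\upsilon^{2/k}}{28k}\Big).$$

*Proof.* Let $a_1,\dots,a_k$ be an orthonormal basis of the subspace. Choose $u\in\mathcal S'$ so that its projection is uniformly distributed, and put $\mu_j=\langle a_j,u\rangle/2$. Draw $(j,\xi)$ as in Lemma 3.8 with $\eta=1$, and use the loss
$$f(\theta)=\tfrac16(\langle a_j,\theta\rangle-2\xi)^2.\tag{5}$$
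On $\mathbb B$ it satisfies $\|\nabla f\|\le1$ and $\nabla^2f\succeq\frac13\nabla f\nabla f^\top$, so it is normalized. The expected excess loss of $\theta$ over $u$ is $\frac2{3k}\|\hat\mu-\mu\|^2$, where $\hat\mu_j=\langle a_j,\theta\rangle/2$. Apply Lemma 3.8 with $\operatorname{vol}(P)=2^{-k}\upsilon$. ∎

**Proof of Theorem 3.7.** The set contains a unit segment, so $w(\mathcal S)\ge1/\sqrt{2\pi}$. The upper bound then follows from Corollary 3.2.

For the lower bound, let $v_k(\mathcal S)$ be the largest radius of a $k$-dimensional ball whose volume equals that of a $k$-dimensional orthogonal projection of $\mathcal S$. The theorem of Milman and Pisier [20] (see also [21]) states that every symmetric convex body $K\subset\mathbb R^n$ satisfies
$$w(K)\le C\sum_{k=1}^n\frac{\log(1+k)}{\sqrt k}\,v_k(K).$$
Apply it to $\mathcal S-\mathcal S$ within its span. We have $w(\mathcal S-\mathcal S)=2w(\mathcal S)$. The Rogers–Shephard inequality $\operatorname{vol}(P-P)\le4^k\operatorname{vol}(P)$ in $\mathbb R^k$ [22] gives $v_k(\mathcal S-\mathcal S)\le4v_k(\mathcal S)$. So for some $k$, the number $v=v_k(\mathcal S)\le1$ satisfies
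$$\sqrt k\,v\ge c\,w(\mathcal S)/\log^2(1+n).$$

A ball of radius $v$ contains a cube of side $2v/\sqrt k$, so the corresponding projection has $\upsilon^{2/k}\ge4v^2/k$. Take $T=\lceil k^2/v^2\rceil\le2k^2/v^2$. Lemma 3.9 gives $\mathfrak R_T(\mathcal S)\ge ck$, and therefore $\mathfrak R_T(\mathcal S)^3/T\ge ckv^2$. ∎

### 3.4 A Lower Bound for Efficient Algorithms

At a given horizon, $\mathfrak R_T(\mathcal S)$ can be far below $(w^2T)^{1/3}$. An algorithm with only oracle access to $\mathcal S$ may be unable to exploit this.

**Theorem 3.10.** *Let $k,Q\ge1$ and $T\ge k^2$ be integers. There are a random compact convex set $\mathcal S\subseteq\mathbb B$ in dimension $n=O(k^3\log(2Qk))$ and random normalized losses with the following properties.*

1. *Always, $w(\mathcal S)^2T\le Ck^3\log(2Qk)$ and $\mathfrak R_T(\mathcal S)\le Ck^{2/3}$.*
2. *Every algorithm that accesses $\mathcal S$ through at most $Q$ projections and linear optimizations has expected static regret at least $k/384$.*

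On these sets, Corollary 3.2 is optimal among efficient algorithms up to the cube root of a logarithm. For $k=\lfloor\sqrt T\rfloor$, the minimax regret is $O(T^{1/3})$, while polynomially many oracle calls force regret $\Omega(\sqrt T)$. The proof is in the Appendix.

## 4 Dynamic Regret in Changing Environments

This section uses the normalized setting, with $T\ge2$.

### 4.1 Meta-algorithm

Unknown parameters are removed by the usual aggregation of exp-concave experts [1, 16].

**Lemma 4.1.** *Consider $m$ algorithms, each starting in a given round and at least one starting in round 1. They can be combined so that the regret against each, from its start to any later round, is at most $\alpha^{-1}\log m$.*

*Proof.* Give each algorithm weight $1$, and play the weighted average $\theta_t$ of the predictions $\theta_t^i$ of those that have started. Then multiply their weights by $e^{\alpha(f_t(\theta_t)-f_t(\theta_t^i))}$. By exp-concavity the total weight never increases, so no weight exceeds $m$. ∎

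### 4.2 Exp-concave Case

**Theorem 4.2.** *Let $\omega=w(\mathcal S)+\sqrt{2\log T}$. An efficient algorithm, which is not given $V$, guarantees against every comparator sequence of path length at most $V$ that*
$$\mathcal R_d\le C\log T\,\big(\omega^{2/3}T^{1/3}+\omega^{2/7}T^{3/7}V^{4/7}\big).$$
*On the simplex the same holds with $\omega=1$, in every dimension.*

The idea is to write the path in multiscale increments. The few large increments are charged to the width term of Theorem 3.1, and the many small ones to the distance term.

*Proof.* Suppose first that $V>0$ is known.

*Lifting.* For $t\ge2$, let $t^-=t-2^\ell$, where $2^\ell$ is the largest power of two dividing $t-1$. For $y=(y_1,\dots,y_T)\in(\mathbb R^n)^T$ define
$$A_1y=y_1,\qquad A_ty=y_t+A_{t^-}y.$$
Each $A_ty$ is a sum of at most $J=\lceil\log_2T\rceil+1$ distinct blocks, so $\|A_t\|^2\le J$.

Given the comparators, put $u_1=z_1$ and $u_t=z_t-z_{t^-}\in\mathcal S-\mathcal S$. Then $A_tu=z_t$. For each $\ell$, the intervals $(t^-,t]$ of length $2^\ell$ are disjoint. Hence
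$$\sum_{t\ge2}\|u_t\|\le JV.\tag{6}$$

*Choice of $\mathcal K$.* Let $\mathcal K_0$ be the convex hull of the vectors $(y_2,\dots,y_T)$ that have one block in $\mathcal S-\mathcal S$ and all other blocks zero. It contains $0$. The support function of $\mathcal S-\mathcal S$ is $2$-Lipschitz and has Gaussian mean $2w(\mathcal S)$. Gaussian concentration, applied to the maximum over the blocks, gives $w(\mathcal K_0)\le2\omega$.

For $\varepsilon>0$ take $\mathcal K=\mathcal S\times(JV/\varepsilon)\mathcal K_0$. By (6), at most $JV/\varepsilon$ of the blocks $u_2,\dots,u_T$ have norm above $\varepsilon$. Setting the others to zero gives a point of $\mathcal K$. Therefore
$$w(\mathcal K)\le\omega+2JV\omega/\varepsilon,\qquad\operatorname{dist}(u,\mathcal K)^2\le\varepsilon JV.$$

*Tuning.* With $\varepsilon=2\sqrt{\omega\sigma}$, Theorem 3.1 yields
$$\beta\mathcal R_d\le1+\frac\omega\sigma+\frac{2JV\sqrt\omega}{\sigma^{3/2}}+12\beta^2J\sigma^2T.\tag{7}$$
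The choice $\sigma=\max\{(\omega/T)^{1/3},(V\sqrt\omega/T)^{2/7}\}$ gives the claimed bound.

*The simplex.* Use the Laplace prior on the lifted space, and take $\lambda=1$ in (4). Each summand of (4) is then at most $\min\{|x|/b,\ x^2/2b^2\}$, where $x$ is the corresponding coordinate of $u$. The first block contributes at most $1/b$. For $t\ge2$, block $t$ contributes at most
$$\min\{2/b,\ \|u_t\|^2/2b^2\}\le\|u_t\|\,b^{-3/2}.$$
So (3) and (6) give (7), up to constants, with $\omega=1$ and $\sigma=b$.

*Unknown $V$.* Every path has length at most $2T$. Run one copy for each $V=2^i/T$ with $0\le i\le\lceil\log_2(2T^2)\rceil$, and apply Lemma 4.1. For $V\le1/T$ the second term of the bound is dominated by the first. ∎

### 4.3 A Lower Bound

For $r\ge1$ let $\mathcal S_r=\{\theta\in\mathbb R^{2T}:\|\theta\|_1\le r,\ \|\theta\|\le1\}$. Its width is at most $r\sqrt{2\log(4T)}$.

**Theorem 4.3.** *Let $T\ge r^4\max\{1,V\}$. For every learner on $\mathcal S_r$, some normalized losses and comparators of path length at most $V$ force*
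$$\mathbb E\,\mathcal R_d\ge c\,\big(r^{2/3}T^{1/3}+r^{2/7}T^{3/7}V^{4/7}\big).$$
*The same holds with $r=1$ on the simplex in $\mathbb R^n$, for every $n\ge2T^{1/3}$.*

*Proof.* Let $x=\min\{(r^2T)^{1/3},(r^3T/V)^{2/7}\}$. The assumption gives $x\ge r^2$. Put $k=\lfloor x\rfloor\ge x/2$.

The set $\mathcal S_r$ contains a $k$-dimensional cube of side $r/k$ centred at $0$. For $r=1$ the simplex also contains such a cube. Its centre is uniform on the first $2k$ coordinates, and its axes are $(e_{2j-1}-e_{2j})/\sqrt2$. In both cases the cube has diameter $r/\sqrt k$.

By Lemma 3.9, a phase of $\tau=\lceil k^3/r^2\rceil\le T$ rounds forces expected regret $ck$ against a random point of the cube. Run
$$m=\min\{\lfloor T/\tau\rfloor,\ 1+\lfloor V\sqrt k/r\rfloor\}$$
independent phases, followed by zero losses. The path length is at most $(m-1)r/\sqrt k\le V$.

Since $\tau\le2x^3/r^2$, the first entry of the minimum is at least $r^2T/(4x^3)$. The definition of $x$ gives $r^2T/x^3\le\max\{1,V\sqrt x/r\}$, so the second entry is at least as large as $r^2T/(4x^3)$ too. The expected regret is therefore at least $cmk\ge c'r^2T/x^2$, which is the stated rate. ∎

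## 5 Extension to Online Adaptive Variance Minimization

Now $\mathcal S$ is the simplex in $\mathbb R^n$ and $f_t(\theta)=\theta^\top C_t\theta$ with $0\preceq C_t\preceq I$, as in [1, Section 4.4].

**Theorem 5.1.** *For all $n\ge3$ and $T\ge1$, the minimax expected static regret is, up to universal constants,*
$$\begin{cases}T/n,&T\le n,\\ (T/n)^{1/3},&n\le T\le n^4,\\ n\log(eT/n^4),&T\ge n^4.\end{cases}$$
*Its supremum over $n$ is $\Theta(T^{1/4})$. Moreover, one efficient algorithm has regret at most*
$$C\big(L_I^{1/3}+\log(2T)\big)$$
*on every interval $I$ simultaneously, where $L_I$ is the loss of the best fixed portfolio on $I$.*

The algorithm needs no bound on $L_I$. The exponent $1/3$ cannot be lowered, because the best loss is at most $T/n$ and we may take $T=n^4$.

*Proof.* **Upper bounds.** The Cauchy–Schwarz inequality and $C_t^2\preceq C_t$ give
$$\nabla f_t\nabla f_t^\top\preceq4f_tC_t\preceq2\nabla^2f_t,\qquad\|\nabla f_t\|^2\le4f_t\le4.$$
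So we may take $\alpha=\frac12$, $G=2$ and $D=\sqrt2$. Then $\beta$ is a universal constant with $96\beta\le\frac12$.

Run Algorithm 1 with the Laplace prior of scale $b\le1$. If $L$ bounds the best loss, then $\operatorname{Tr}H\le4(L+\mathcal R_s)$. By (3) and (4), for every $\lambda\in(0,1]$,
$$\beta\mathcal R_s\le1+\frac1b+n\log\frac1\lambda+96\beta^2\lambda^2b^2(L+\mathcal R_s).$$
We may assume $\mathcal R_s\ge0$ and absorb it on the left. This gives
$$\mathcal R_s\le C\Big(\frac1b+n\log\frac1\lambda+\lambda^2b^2L\Big).\tag{8}$$

The uniform portfolio loses at most $1/n$ per round. Playing it proves the first case, and shows that we may take $L=T/n$. For $1\le L\le n^3$, use $b=L^{-1/3}$ and $\lambda=1$. For $L\ge n^3$, use $b=1/n$ and $\lambda^2=n^3/L$.

For the interval bound, start one copy in every round for each $b=2^{-i}$ with $0\le i\le\lceil\log_2T\rceil$. Inequality (8) holds for every prefix of each run. So some copy started at the beginning of $I$ has regret $O(1+L_I^{1/3})$ on $I$, and Lemma 4.1 adds $O(\log2T)$.

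**Lower bound.** Number the coordinates $0,\dots,n-1$, and fix $1\le k\le(n-1)/2$. Let $\mu$ be uniform on $[-\frac1{2k},\frac1{2k}]^k$, and put $s=\|\mu\|^2/k\le\frac14$. Draw each $C_t$ as follows.

- With probability $1/n$, draw $(j,\xi)$ as in Lemma 3.8 and set $C_t=vv^\top/3$, where $v=\xi e_0-e_{2j-1}+e_{2j}$.
- Otherwise set $C_t=hh^\top/(3(n-1))$, where $h=e_1+\dots+e_{n-1}$.

Both matrices lie between $0$ and $I$. The second kind of round forces the learner to hold the noisy asset $0$. With $x_j=\theta_{2j-1}-\theta_{2j}$, the expected loss given $\mu$ is
$$\frac1{3n}\Big((1-s)\theta_0^2+(1-\theta_0)^2+\frac{\|x-\theta_0\mu\|^2}k\Big).$$
It is minimized by $\theta_0=u_0:=1/(2-s)\in[\frac12,\frac47]$ and $x=u_0\mu$. A portfolio with these values exists: $u_0\|\mu\|_1\le\frac27\le1-u_0$, and the leftover mass can be split equally between coordinates 1 and 2. The excess loss of $\theta$ over this portfolio is
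$$\frac1{3n}\Big((2-s)(\theta_0-u_0)^2+\frac{\|x-\theta_0\mu\|^2}k\Big).$$

Define $\hat\mu=x/\theta_0$ if $\theta_0\ge\frac14$, and $\hat\mu=0$ otherwise. In both cases the excess is at least $\|\hat\mu-\mu\|^2/(48nk)$. Lemma 3.8 with $\eta=1/n$ now gives
$$\mathbb E\,\mathcal R_s\ge\frac k{128}\log\Big(1+\frac T{7nk^3}\Big).$$
Take $k=1$ if $T\le n$, and $k=\min\{\lfloor(T/n)^{1/3}\rfloor,\lfloor(n-1)/2\rfloor\}$ otherwise. Since $\lfloor(n-1)/2\rfloor\ge n/4$, this matches all three cases. The resulting rate is largest for $n$ of order $T^{1/4}$. ∎

## 6 Conclusion

Curvature remains useful in high dimension when the decision set has small Gaussian width. One exponential-weights update with a log-concave prior gives static regret of order $T^{1/3}$, dynamic regret of order $T^{3/7}V^{4/7}$, and the minimax rate for variance minimization.

Three limitations remain. The running time is a large polynomial, because it relies on log-concave sampling. The dynamic bounds match only up to logarithmic factors. Theorem 3.7 concerns the worst horizon for each set, and does not determine $\mathfrak R_T(\mathcal S)$ at every horizon.

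## Appendix

### Proof of Proposition 3.3

If $\mathcal S$ has diameter below $1/T$, any fixed point has regret at most $1$. Otherwise $N$, $\sigma^{\pm1}$, $\delta^{-1}$, $\kappa^{-1}$ and the radius of $\mathcal K$ are polynomially bounded. The tuning needs $w(\mathcal S)$ only up to a constant factor, which averaging Gaussian linear optimizations provides.

Apply (3) with a constant comparator sequence. As long as every estimate in step 1 has been accurate, the number $M$ of corrections is polynomially bounded. So it remains to implement step 1 with inverse-polynomial failure probability.

Up to a constant, $U=-\log p$ is the sum of $\operatorname{dist}(y,\mathcal K)^2/2\sigma^2$ or $\|y\|_1/b$ and at most $T+M$ terms $\varphi(\zeta(y))$. Each $\zeta$ is affine with polynomially bounded coefficients, and $\varphi\ge-1/48$. So for some polynomially bounded $\Lambda$, the convex function $U$ is $\Lambda(1+r)$-Lipschitz on $r\mathbb B$ for every $r$, and
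$$U(y)-U(0)\ge\|y\|/\Lambda-\Lambda.$$
Restricting $p$ to a cube of polynomial side therefore changes its mean by an exponentially small amount.

If $U$ is convex and Lipschitz on a cube, one can sample from $e^{-U}$ within total variation $\epsilon$ in time polynomial in the dimension, the side, the Lipschitz constant and $1/\epsilon$ [23, 18]. Averaging polynomially many samples gives the estimate in step 1.

The sampler evaluates $U$ at polynomially many points and uses only ratios of densities, so inverse-polynomial accuracy in $U$ suffices. For $\mathcal K=\mathcal S$, an evaluation takes one projection. In Section 4, linear optimization over $\mathcal K$ takes $O(T)$ linear optimizations over $\mathcal S$, and the Frank–Wolfe method computes the squared distance to the required accuracy. A union bound over all estimates finishes the proof. ∎

### Proof of Theorem 3.10

We hide a sequence of random directions from the oracle, following the method of [24].

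*Construction.* Set
$$\tau=\lfloor T/k\rfloor,\qquad\varepsilon=\frac1{4\sqrt\tau},\qquad\nu=\frac1{2k^{3/2}},\qquad n=k+\lceil8k^3\log(16Qk)\rceil.$$
Then $\varepsilon^2\le k/(8T)$ and $\varepsilon\sqrt k\le\frac14$. Draw a uniform orthonormal system $a_1,\dots,a_k$ in $\mathbb R^n$ and independent uniform signs $s_1,\dots,s_k$. Define
$$u_j=\varepsilon\sum_{i\le j}s_ia_i,\qquad v_j^\pm=u_{j-1}\pm\varepsilon a_j,\qquad r_j=2(k-j)\varepsilon\nu,$$
$$\mathcal S_j=\operatorname{conv}\bigcup_{i\le j,\ \pm}(v_i^\pm+r_i\mathbb B),\qquad\mathcal S=\mathcal S_k .$$
We have $r_1\le\varepsilon/\sqrt k\le1/\sqrt{8T}$, so $\mathcal S\subseteq\mathbb B$. Note that $\mathcal S_j$ does not depend on $s_j$. The linear optimization oracle returns the maximizer of least norm.

Phase $j$ consists of $\tau$ rounds of the loss (5) with direction $a_j$ and independent signs $\xi$ of mean $\varepsilon s_j/2$. Any remaining rounds have zero loss.

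*Property 1.* Let $\mathcal K=\operatorname{conv}\{v_j^\pm\}$, so that $\mathcal S\subseteq\mathcal K+r_1\mathbb B$. Doob's inequality gives $\mathbb E\max_j|\langle Z,u_j\rangle|\le2\varepsilon\sqrt k$, and $\mathbb E\max_j|\langle Z,a_j\rangle|\le\sqrt k$. Hence
$$w(\mathcal K)\le3\varepsilon\sqrt k\le2k/\sqrt T,\qquad w(\mathcal S)\le w(\mathcal K)+r_1\sqrt n\le C\sqrt{n/T}.$$
A learner that knows $\mathcal K$ can use Theorem 3.1 with $\sigma=k^{1/3}/\sqrt T$. The width and determinant terms are $O(k^{2/3})$, and the distance term is at most $1$.

*Property 2.* Consider an ideal game in which the oracle calls of phase $j$ are answered with $\mathcal S_j$. Associate a direction $d$ with each call. For a linear optimization, $d$ is the objective. For a projection of $x$, it is $x-\Pi_{\mathcal S_j}(x)$.

Call the query *good* if $|\langle d,a_i\rangle|\le\nu\|d\|$ for all $i>j$. For a good query with $d\ne0$ and any $i>j$,
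$$\langle d,v_i^\pm\rangle+r_i\|d\|\le\langle d,u_j\rangle+\big((i-j)\varepsilon\nu+r_i\big)\|d\|<\langle d,u_j\rangle+r_j\|d\|.$$
Since $u_j\in\{v_j^+,v_j^-\}$, the sets $\mathcal S$ and $\mathcal S_j$ have the same maximizers of $\langle d,\cdot\rangle$. So the true oracle gives the same answer. For a projection this follows from its optimality condition. If $d=0$ the answers also agree, because $0\in\mathcal S_j\subseteq\mathcal S$.

In the ideal game, condition on $a_1,\dots,a_j$ and the history up to a query of phase $j$. Each later $a_i$ is then uniform on the unit sphere of an $(n-j)$-dimensional subspace. By concentration on the sphere, the probability that some query is not good is at most $2Qk\,e^{-(n-k)\nu^2/2}\le\frac18$. Thus the real and ideal games coincide with probability at least $\frac78$.

During phase $j$ of the ideal game, the learner's view depends on $s_j$ only through at most $\tau$ signs $\xi$. The relative entropy between the cases $s_j=\pm1$ is at most $2\varepsilon^2\tau=\frac18$. By Pinsker's inequality, the event $s_j\langle a_j,\theta_t\rangle\le0$ has probability at least $\frac38$ in each round of the phase. In the real game its probability is therefore at least $\frac14$.

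The expected excess loss over $u_k\in\mathcal S$ in such a round is
$$\tfrac16\mathbb E(\langle a_j,\theta_t\rangle-\varepsilon s_j)^2\ge\varepsilon^2/24.$$
Summing over the $k\tau$ rounds gives $k/384$. ∎
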